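# COLLINEAR AND COPLANAR PRINCIPAL POINTS OF ELLIPTICAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Tarpey, Li and Flury showed that $k$ principal points of an elliptical distribution span the subspace of the first $q$ principal components, for some $q\le k-1$. We determine how small $q$ can be when $k\ge3$ and the distribution has a density on $\mathbb R^p$, $p\ge2$, and finite second moments. There are three results. (1) Among elliptical distributions with a given covariance matrix, the smallest value of $q$ is 1 if the largest eigenvalue is simple, and 2 otherwise. In particular, arbitrarily many principal points of a spherical distribution, in arbitrarily high dimension, can lie in a plane. (2) Every $q$ with $2\le q\le\min\{p,(k+1)/2\}$ occurs for a finite scale mixture of spherical normal distributions. (3) For odd $k\ge7$ and $p\ge k$, one such mixture has sets of $k$ principal points of dimensions 2 and $(k+1)/2$, and of no other dimension. A perturbation of this mixture refutes the stopping rule which Tarpey, Li and Flury proposed for computing principal points.

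**1. Introduction.** A set of $k$ principal points of a random vector $X$ is a $k$-point set whose expected squared distance from $X$ is as small as possible [Flury (1990)]. Let $X$ be elliptical with mean 0, and let its covariance matrix have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Tarpey, Li and Flury [(1995), Theorem 4.1] proved that if a set of principal points spans a subspace of dimension $q$, then this subspace is spanned by eigenvectors for $\lambda_1,\dots,\lambda_q$. About $q$ itself they obtained only $q\le k-1$. To find it, they suggested searching subspaces of decreasing dimension until the loss goes up. Their theorem was extended to Hilbert spaces by Luschgy and Pagès (2002) in the normal case and by Bali and Boente (2009) in the elliptical case.

The lower bounds on $q$ that we know of concern normal distributions, and they suggest that principal points spread over all directions of large variance. For Gaussian processes whose eigenvalues vary regularly with index less than $-1$, the dimension is at least of order $\log k$ [Luschgy and Pagès (2005, 2014)]. Tarpey (1998) conjectured that $p+1$ principal points of the spherical normal distribution form a regular simplex, and Gou and Long (2026) proved that three points form an equilateral triangle. Since a spherical distribution has no preferred direction, one might expect its principal points to span many dimensions whenever $k$ and $p$ are large.

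We show that this is false. A repeated largest eigenvalue prevents three or more principal points from being collinear, but no further lower bound on $q$ follows from $k$ and the covariance matrix. Our examples are mixtures of normal distributions with widely separated scales. The weights are tuned so that each new scale receives exactly one point. The earlier points are then so unbalanced that the new point is forced to lie exactly in their span.

Section 2 collects notation and expresses self-consistency as a matrix equation. Section 3 proves the lower bound. Section 4 describes the effect of adding a component of very large scale to a mixture, and constructs the collinear examples. The spherical examples follow in Section 5, and Section 6 applies them to the stopping rule. Section 7 lists some open questions.

**2. Preliminaries.** All distributions have a density on $\mathbb R^p$, $p\ge2$, mean 0 and finite second moments. We also allow finite measures $\mu$, whose principal points are those of $\mu/\mu(\mathbb R^p)$. For a nonempty finite set $C$, let $\dim C$ be the dimension of its linear span, and put
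$$f_C(x)=\max_{y\in C}\,(2x'y-\|y\|^2),\qquad G_\mu(C)=\int f_C\,d\mu,\qquad V_\mu(k)=\max_{|C|\le k}G_\mu(C).$$
We call $G_\mu$ the *gain*. The squared distance from $x$ to $C$ is $\|x\|^2-f_C(x)$, so the maximizers are the sets of $k$ principal points. The *domain* $D_i$ of $y_i\in C$ consists of all $x$ for which $y_i$ is a nearest point of $C$. The set $C$ is *self-consistent* if each $y_i$ is the mean of $\mu$ over $D_i$.

We use the following standard facts [Graf and Luschgy (2000), Section 4]. Maximizers exist, have exactly $k$ points with domains of positive mass, and are self-consistent. At distinct points, the gradient of the gain with respect to $y_i$ is $2\int_{D_i}(x-y_i)\,d\mu$. Note also that a self-consistent set contains the origin in its convex hull.

A *normal mixture with shape* $\Psi$ is a finite sum $\mu=\sum_j c_jN(0,s_j^2\Psi)$, with $c_j,s_j>0$ and $\Psi$ positive definite. After normalizing mass and scale, it is an elliptical distribution with covariance matrix $\Psi$. Convergence of normal mixtures means convergence of weights, scales and shape, the number of components being fixed.

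LEMMA 2.1. *Let $\mu_n\to\mu$ be normal mixtures. Then $V_{\mu_n}(k)\to V_\mu(k)$. If $k$-point sets $C_n$ satisfy $G_{\mu_n}(C_n)\to V_\mu(k)$, a subsequence converges to a set of $k$ principal points of $\mu$.*

PROOF. Take any $k$-point sets with gains bounded below. Along a subsequence, each point converges or escapes to infinity. Not all escape, since the gain would then tend to $-\infty$. By dominated convergence the gains tend to $G_\mu(A)$, where $A$ is the set of finite limits. This gives the second assertion and $\limsup V_{\mu_n}(k)\le V_\mu(k)$. A fixed maximizer for $\mu$ gives the reverse inequality. □

It will be easier to charge a price for each point than to fix the number of points.

DEFINITION 2.1. A set is *efficient* for $\mu$ if it maximizes $G_\mu(C)-|C|$ over all nonempty finite sets $C$.

Efficient sets exist, have nonnegative gain, and contain at most $1+\int\|x\|^2d\mu$ points. If some efficient set has $k$ points, the efficient $k$-point sets are exactly the sets of $k$ principal points. By Lemma 2.1, the efficient sets of a normal mixture are uniformly bounded.

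LEMMA 2.2. *For each normal mixture $\mu$ there is an interval $T=[\tau_-,\tau_+]\subset(0,\infty)$ such that, for $\tau\in T$, every efficient set for $\tau\mu$ is either $\{0\}$ or a set of two principal points. Only the first case occurs at $\tau_-$, and only the second at $\tau_+$.*

PROOF. We may assume that $\mu$ has mass 1. Take $j\ge3$ principal points, with $P_i=\mu(D_i)$. Representing $D_i$ and its complement by their means gives $P_i\|y_i\|^2/(1-P_i)\le V_\mu(2)$. Equality requires $D_i$ to be a half-space, which cannot hold for three domains. Hence
$$V_\mu(j)=\sum_iP_i\|y_i\|^2<(j-1)V_\mu(2).$$
Since $V_\mu$ is bounded, $\sup_{j\ge3}V_\mu(j)/(j-1)<V_\mu(2)$. Since $V_\mu(1)=0$, a short interval around $1/V_\mu(2)$ will do. □

Let $\rho$ be the density of $\sum_jc_js_j^2N(0,s_j^2\Psi)$. For distinct points $y_1,\dots,y_k$, define
$$w_{il}=\frac1{\|y_i-y_l\|}\int_{D_i\cap D_l}\rho\qquad(i\ne l),$$
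where the integral is with respect to surface measure. Let $L$ have off-diagonal entries $-w_{il}$ and zero row sums. Put $P_i=\mu(D_i)$, $P=\operatorname{diag}(P_1,\dots,P_k)$ and $M=P-L$. The row sums of $M$ are positive, so $M\ne0$. These matrices depend continuously on the mixture and on the distinct points, because the hyperplanes bisecting $y_i$ and the other points are distinct.

The matrix $L$ is a graph Laplacian of a kind familiar from Voronoi diagrams [Bourne and Roper (2015)]. The integration by parts in the next proof is standard for Gaussian partitions [see Milman and Neeman (2022)].

LEMMA 2.3. *If the rows of the $k\times p$ matrix $Y$ form a self-consistent set for a normal mixture with shape $\Psi$, then $PY=LY\Psi$.*

PROOF. The density of $\mu$, multiplied by $x$, equals $-\Psi\nabla\rho(x)$. The outer normal of $D_i$ on $D_i\cap D_l$ is $(y_l-y_i)/\|y_l-y_i\|$. The divergence theorem therefore gives $P_iy_i=\Psi\sum_lw_{il}(y_i-y_l)$. □

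Thus if $\Psi v=\lambda v$, then $Yv$ is zero or an eigenvector of $P^{-1}L$ with eigenvalue $1/\lambda$. For $\Psi=I$ we obtain
$$MY=0,\qquad \dim C\le\dim\ker M.\tag{2.1}$$
We use $M$ in the way stress matrices are used in rigidity theory [Connelly (1982)].

DEFINITION 2.2. For $\Psi=I$, a self-consistent set $C$ is *tight* if $\dim C=\dim\ker M$.

Since $M\neq0$, self-consistent pairs and noncollinear self-consistent triples are tight.

LEMMA 2.4. *Let $C$ be tight for a normal mixture $\mu$ with shape $I$. Let $\mu_n\to\mu$, and let $C_n\to C$ be self-consistent for $\mu_n$, with $|C_n|=|C|$. Then $\dim C_n=\dim C$ for large $n$.*

PROOF. Lower semicontinuity of rank gives $\dim C_n\ge\dim C$. By Lemma 2.3, the symmetric matrix $P_n^{-1/2}L_nP_n^{-1/2}$ has at least $\dim C_n$ eigenvalues within $o(1)$ of 1. Its limit has the eigenvalue 1 with multiplicity $\dim C$. □

**3. A lower bound for the dimension.** The following result is not restricted to normal mixtures.

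THEOREM 3.1. *If $X$ is elliptical with $\lambda_1=\lambda_2$, then no set of $k\ge3$ principal points of $X$ lies on a line.*

PROOF. Suppose otherwise. By the theorem of Tarpey, Li and Flury, we can choose coordinates in which the points are $y_ie_1$, with $y_1<\dots<y_k$, and $(X_1,X_2)$ is spherical, with radius $R$, say. Let $P_i$ be the probabilities of the domains. For $1\le i<k$ put $b_i=(y_i+y_{i+1})/2$, $\delta_i=y_{i+1}-y_i$ and
$$c_i=E[X_1;\,X_1>b_i]=\pi^{-1}E\big[(R^2-b_i^2)_+^{1/2}\big].$$
Self-consistency gives $c_i=\sum_{l>i}P_ly_l>0$. Define a symmetric tridiagonal matrix $M$ by
$$z'Mz=\sum_iP_iz_i^2-\sum_{i<k}\frac{c_i}{\delta_i}(z_{i+1}-z_i)^2 .$$
The entries next to its diagonal are positive. With $c_0=c_k=0$ we have $P_iy_i=c_{i-1}-c_i$, so $My=0$.

We claim that $M$ is nonnegative definite. Move the $i$th point to $y_ie_1+\varepsilon z_ie_2$, and write $\Delta_i=z_{i+1}-z_i$. If the old domains are kept, the gain changes by $-\varepsilon^2\sum P_iz_i^2$, because $E[X_2|X_1]=0$. Now, in fixed disjoint strips around the lines $x_1=b_i$, reassign $x$ to the nearer of points $i$ and $i+1$. The two squared distances differ by
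$$2\delta_i(x_1-b_i)+2\varepsilon\Delta_ix_2+O(\varepsilon^2).$$

Condition on $R>|b_i|$ and put $h=(R^2-b_i^2)^{1/2}$. The circle of radius $R$ crosses $x_1=b_i$ twice. At each crossing the reassigned arc has, to first order, probability $(\varepsilon|\Delta_i|h/\delta_i)/(2\pi h)$ and mean saving $\varepsilon|\Delta_i|h$. The conditional saving is therefore $\varepsilon^2\Delta_i^2h/(\pi\delta_i)+o(\varepsilon^2)$. Savings are nonnegative, so Fatou's lemma shows that the total change in gain is at least $-\varepsilon^2z'Mz+o(\varepsilon^2)$. Optimality proves the claim.

Take $z_i=(-1)^i|y_i|$. Then $0\le z'Mz\le y'My=0$. It follows that $Mz=0$ and that $y_iy_{i+1}\le0$ for all $i$. Since $y_1<y_2<y_3$, this forces $y_2=0$. But then $(Mz)_2=-M_{21}|y_1|-M_{23}|y_3|<0$, a contradiction. □

**4. Mixtures with a remote component.** In this section all mixtures have a fixed shape $\Psi$ with $\lambda_1=1$, and $Z\sim N(0,\Psi)$. Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$.

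The function $E(2r\xi-r^2)_+$, $r>0$, has derivative $2\{\phi(r/2)-r\Phi(-r/2)\}$. Since the normal hazard rate has slope less than 1, the function has a unique maximizer $\beta\approx1.224$. Writing $t=\beta/2$ and $g$ for the maximum, we have
$$\phi(t)=\beta\Phi(-t),\qquad g=\beta^2\Phi(-t).\tag{4.1}$$

Call a set $H$ *admissible* if it is $\varnothing$, $\{u\}$ or $\{u,-u\}$, where $\|u\|=1$ and $\Psi u=u$. For a finite set $B$ of nonzero vectors put $\Gamma(B)=Ef_{B\cup\{0\}}(Z)$. Then
$$\Gamma(B)\le\sum_{b\in B}E(2Z'b-\|b\|^2)_+\le g|B|.\tag{4.2}$$
The first inequality is an equality exactly when the half-spaces $2z'b>\|b\|^2$ are disjoint. The term belonging to $b$ is at most $g\,b'\Psi b/\|b\|^2$. Hence $\Gamma(B)=g|B|$ exactly when $B=\beta H$ with $H$ admissible.

Fix $\theta\ge0$. The *remote component* of scale $s$ is
$$\nu_s=\frac{a_s}{s^2}\,N(0,s^2\Psi),\qquad a_s=\frac1g\Big(1+\frac{2\theta}{gs}\Big).$$
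It satisfies $G_{\nu_s}(C)=a_sEf_{C/s}(Z)$. By (4.2), it is equally profitable in the limit to spend zero, one or two points on $\nu_s$. Terms of order $1/s$ will break the tie. Below, $s\to\infty$ along a sequence, and $\mu_s\to\mu$ are normal mixtures.

LEMMA 4.1. *Let $C_s$ be sets of bounded size with $G_{\mu_s+\nu_s}(C_s)\ge0$. Along a subsequence, $|C_s|$ is constant and*
$$G_{\mu_s+\nu_s}(C_s)\to G_\mu(A)+\Gamma(B)/g,\qquad |A|+|B|\le|C_s|.$$
*Here $A\ne\varnothing$ consists of the finite limits of the points of $C_s$, and $B$ of the finite nonzero limits of the points of $C_s/s$.*

PROOF. Choose a subsequence along which each point, both before and after division by $s$, converges or escapes to infinity. If $A$ were empty, then $G_{\mu_s}(C_s)\to-\infty$, whereas $G_{\nu_s}(C_s)\le a_s\operatorname{tr}\Psi$. So $A\neq\varnothing$. Now $f_{C_s}\to f_A$ and $f_{C_s/s}\to f_{B\cup\{0\}}$, and both sequences are dominated by a multiple of $1+\|x\|^2$. □

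For a finite set $A$, let $h_A(z)=\max_{y\in A}z'y$, and let $y_A(z)$ be the maximizing point. For a unit vector $u$ put
$$J_A(u)=E[h_A(Z);\,Z'u>t],\qquad m_A(u)=E[y_A(Z)\mid Z'u=t].$$
Since $t\ne0$, the maximizing point is unique almost everywhere on the hyperplane $z'u=t$.

DEFINITION 4.1. A *response* to $A$ is an admissible set $H$ which maximizes $\sum_{u\in H}\{\theta-J_A(u)\}$.

LEMMA 4.2. *Let $C_s$ be efficient for $\mu_s+\nu_s$. Along a subsequence,*
$$C_s=A_s\cup sB_s,\qquad A_s\to A,\qquad B_s\to\beta H,$$
*where $|A_s|=|A|$, $|B_s|=|H|$, the set $A$ is efficient for $\mu$, and $H$ is a response to $A$.*

PROOF. Let $W=\max_C\{G_\mu(C)-|C|\}$. Comparison with a fixed efficient set for $\mu$, together with Lemma 4.1 and (4.2), gives
$$W\le G_\mu(A)+\Gamma(B)/g-|C_s|\le W+|A|+|B|-|C_s|\le W.$$
Equality holds throughout, which proves everything except that $H$ is a response.

Let $K$ be admissible and let $B_s^*\to\beta K$, with $|B_s^*|=|K|$. Adding $sB_s^*$ to $A_s$ changes $G_{\mu_s}$ by an exponentially small amount. Moreover, for almost all $z$,
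$$s\{f_{(A_s/s)\cup B_s^*}(z)-f_{\{0\}\cup B_s^*}(z)\}\to2h_A(z)\,1\{z'u<t\text{ for all }u\in K\},$$
and the left side is dominated by a multiple of $1+\|z\|$. Consequently
$$G_{\mu_s+\nu_s}(A_s\cup sB_s^*)-|K|=G_{\mu_s}(A_s)+\{a_s\Gamma(B_s^*)-|K|\}+\frac2{gs}\Big\{Eh_A(Z)-\sum_{u\in K}J_A(u)\Big\}+o(1/s).$$
The first expression in braces is at most $2\theta|K|/(gs)$, with equality if $B_s^*=\beta K$. Comparing $C_s$ with $A_s\cup s\beta K$ now shows that $H$ is a response. □

We use this lemma through the usual subsequence argument: a property holds for all efficient sets once $s$ is large, provided that it holds eventually along every sequence of the kind described. We call the points of $A_s$ *inner* and those of $sB_s$ *outer*.

LEMMA 4.3. *In the situation of Lemma 4.2, form $P$ and $L$ for $C_s$ and $\mu_s+\nu_s$. Their inner blocks converge to the matrices for $A$ and $\mu$. If $y_j$ is outer and $y_j/s\to\beta u$, then $(\beta s)^2P_j\to1$ and*
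$$(\beta s)^2w_{jl}\to\begin{cases}\Pr[\,y_A(Z)=\lim y_l\mid Z'u=t\,],&y_l\text{ inner},\\ 0,&y_l\text{ outer}.\end{cases}$$

PROOF. Outer domains are at distance of order $s$ from the origin. Hence $\mu_s$ contributes exponentially little to $P_j$ and $w_{jl}$, and its contributions to the inner masses and weights have the stated limits.

Let $\phi_\Psi$ be the density of $Z$. The contribution of $\nu_s$ to $P_i$ is $a_ss^{-2}\Pr[Z\in D_i/s]$, and its contribution to $w_{il}$ is
$$\frac{a_s}{s\|y_i-y_l\|}\int_{(D_i\cap D_l)/s}\phi_\Psi .$$
Both tend to 0 for inner points. The set $D_j/s$ tends to $\{z'u\ge t\}$. For inner $y_l$, the face $(D_j\cap D_l)/s$ tends, up to a surface null set, to $\{z'u=t,\ y_A(z)=\lim y_l\}$. For outer $y_l$ it leaves every bounded set. The integral of $\phi_\Psi$ over $\{z'u=t\}$ is $\phi(t)$, so the limits follow from (4.1). □

THEOREM 4.1. *Let $\Psi$ be positive definite with $\lambda_1>\lambda_2$. For every $k$ there is a normal mixture with shape $\Psi$ all of whose sets of $k$ principal points lie on the first principal axis.*

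PROOF. We construct a mixture for which every efficient set has $k$ points, and has all eigenvalues of $P^{-1}L$ less than $1/\lambda_2$. By Lemma 2.3, such a set is orthogonal to every principal axis but the first.

For $k=1,2$, apply Lemma 2.2 to $N(0,\Psi)$. For one point, $L=0$. Two principal points lie on the first axis, so the eigenvalues are 0 and 1.

To pass from $k$ to $k+2$, add $\nu_s$ with $\theta$ larger than $J_A(u)$ for all efficient $A$ and all $u$. Every response then has two elements. By Lemma 4.3, $P^{-1/2}LP^{-1/2}$ tends to the direct sum of the corresponding matrix for $A$ and the $2\times2$ identity. Any sufficiently large $s$ will do. □

**5. Principal points of spherical mixtures.** From now on $Z\sim N(0,I_p)$. By a *scale variable* we mean a positive random variable $S$, independent of $Z$, with finitely many values.

THEOREM 5.1. *Let $k\ge3$ and $2\le q\le(k+1)/2$. There is a scale variable $S$ such that, for every $p\ge q$, every set of $k$ principal points of $SZ$ has dimension exactly $q$.*

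THEOREM 5.2. *Let $k\ge7$ be odd. There is a scale variable $S$ such that, for every $p\ge(k+1)/2$, the vector $SZ$ has sets of $k$ principal points of dimensions 2 and $(k+1)/2$, and of no other dimension.*

We prepare the proofs with four lemmas. Put $\kappa=\beta\phi(0)\Phi(-t)$.

LEMMA 5.1. *Let $A$ be a nonempty finite set.*

(a) *The derivative of $J_A$ at $u$ in a direction $v\perp u$ is $\phi(t)v'm_A(u)$. In particular, if $u$ minimizes $J_A$, then $m_A(u)$ is a multiple of $u$.*

(b) *$J_A(u)+J_A(-u)\ge2\Phi(-t)Eh_A(Z)$, with equality exactly when $u'y$ is constant on $A$. In particular, if $A$ is self-consistent and $\dim A<p$, every response with two elements is orthogonal to $A$.*

(c) *Let $H$ be admissible and $\theta=\kappa r$, $r>0$. If $A/r$ is sufficiently close to $\beta H\cup\{0\}$ in Hausdorff distance, every response to $A$ has $2-|H|$ elements. As $A/r\to\{0,\beta u\}$, the minimizers of $J_A$ tend to $-u$.*

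PROOF. (a) Differentiating with respect to the normal of the half-space gives $\phi(t)E[h_A(Z)Z'v\mid Z'u=t]$. Integrate by parts in the direction $v$, using $\nabla h_A=y_A$.

(b) The function $x\mapsto E[h_A(Z)\mid Z'u=x]$ is convex, with asymptotic slopes $\min_Au'y$ and $\max_Au'y$. Its even part $\psi$ is therefore nondecreasing in $|x|$. It is constant if the slopes agree, and unbounded otherwise. Since $J_A(u)+J_A(-u)=E[\psi(\xi);|\xi|>t]$ and $E\psi(\xi)=Eh_A(Z)$, the assertion follows.

(c) By homogeneity, take $r=1$. First let $A=\beta H\cup\{0\}$. For $H=\{u\}$, the function $J_A$ is nonnegative and vanishes only at $-u$. For $|H|=2$ it is even. Using (b), the largest values of $\sum_{v\in K}\{\kappa-J_A(v)\}$ over admissible $K$ with zero, one and two elements are
$$(0,\kappa,2\kappa)\ \text{ if }|H|=0,\qquad(0,\kappa,0)\ \text{ if }|H|=1,\qquad(0,-\kappa,-2\kappa)\ \text{ if }|H|=2.$$
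The assertions follow because $J_A(v)$ is Lipschitz in $A$, uniformly in $v$. □

Part (c) lets successive scales receive $1,1,1,\dots$ points, or else $0,2,0,2,\dots$ points. We next follow the dimension in each case. Call a unit vector $u$ *oblique* for $A$ if $m_A(-u)$ is not a multiple of $u$.

LEMMA 5.2. *In the situation of Lemma 4.2, let $H=\{u\}$. The following hold for large $s$.*

(a) *If $A$ is tight and $m_A(u)\ne0$, then $C_s$ is tight and $\dim C_s=\dim A$.*

(b) *If $u$ is oblique for $A$, then every minimizer $v$ of $J_{C_s}$ is oblique for $C_s$ and satisfies $m_{C_s}(v)\ne0$.*

PROOF. Let $y_j$ be the outer point, and let $M$ and $M_A$ be the matrices for $C_s$ and $A$.

(a) By Lemma 4.3, row $j$ of (2.1) reads
$$M_{jj}y_j=-(\beta s)^{-2}\{m_A(u)+o(1)\}.$$
Hence $|M_{jj}|\ge cs^{-3}$ for some $c>0$. The other entries of row $j$ are $O(s^{-2})$. The Schur complement of $M_{jj}$ therefore differs from the inner block by $O(1/s)$, and it tends to $M_A$. Thus $\operatorname{rank}M\ge\operatorname{rank}M_A+1$ for large $s$, and
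$$\dim A\le\dim C_s\le\dim\ker M\le\dim\ker M_A=\dim A.$$

(b) Let $v_s$ minimize $J_{C_s}$. By Lemma 5.1(c), $v_s\to-u$. Put $Q_s=I-v_sv_s'$ and $Q=I-uu'$. Given $Z'v_s=t$, the vector $Z$ is distributed as $tv_s+Q_sZ$, which tends to $-tu+QZ$. Its inner product with $y_j$ tends to $-\infty$. Hence the conditional probability $\alpha_s$ that $y_j$ is the maximizing point tends to 0, and bounded convergence for the inner points gives
$$m_{C_s}(v_s)=\alpha_sy_j+m_A(-u)+o(1).\tag{5.1}$$
The component of (5.1) orthogonal to $y_j$ tends to $Qm_A(-u)$, which is nonzero because $u$ is oblique. So $m_{C_s}(v_s)\ne0$.

By Lemma 5.1(a), $Q_s$ annihilates (5.1). Therefore $\alpha_sQ_sy_j\to-Qm_A(-u)$, and so $\|Q_sy_j\|\to\infty$. Given $Z'v_s=-t$, on the other hand, $y_j$ is the maximizing point with probability tending to 1. It follows that
$$Q_sm_{C_s}(-v_s)=\{1+o(1)\}Q_sy_j+O(1)\ne0,$$
which says that $v_s$ is oblique. □

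Let $\sigma(A)=Ey_A(Z)$. This is the Steiner point of the convex hull of $A$.

LEMMA 5.3. *In the situation of Lemma 4.2, let $H=\{u,-u\}$ with $u\perp A$. Suppose that $A$ is tight with $\sigma(A)\ne0$, or that $A=\{0\}$. Then, for large $s$, the set $C_s$ is tight and $\sigma(C_s)\neq0$. Its dimension is $\dim A+1$ in the first case and 2 in the second.*

PROOF. Let $y_j$ and $y_l$ be the outer points. Each is the maximizing point $y_{C_s}(Z)$ with probability tending to $1/2$.

In the first case, $m_A(\pm u)=\sigma(A)$ is nonzero and orthogonal to $u$. Row $j$ of (2.1) reads
$$M_{jj}y_j+w_{jl}y_l=-(\beta s)^{-2}\{\sigma(A)+o(1)\}.\tag{5.2}$$
Projecting orthogonally to $y_l$ gives $|M_{jj}|\ge cs^{-3}$ for some $c>0$. Delete row and column $l$ and argue as in Lemma 5.2(a). This gives $\operatorname{rank}M\ge\operatorname{rank}M_A+1$, so that $\dim\ker M\le\dim A+1$. Since $u\perp A$, also $\dim C_s\ge\dim A+1$. By (2.1), equality holds in both places.

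Now let $Q_s$ project orthogonally to $y_j$. Since $w_{jl}=o(s^{-2})$, equation (5.2) gives $\|Q_sy_l\|\to\infty$. Hence $Q_s\sigma(C_s)=\{\tfrac12+o(1)\}Q_sy_l+O(1)\ne0$.

In the second case, $C_s$ is a noncollinear triple by Theorem 3.1, and hence tight. The barycentric coordinates of the origin are proportional to the $P_i$ and tend to $(1,0,0)$. Those of $\sigma(C_s)$ tend to $(0,\frac12,\frac12)$. So $\sigma(C_s)\ne0$. □

LEMMA 5.4. *Let $1\le n<p$. There are $\theta>0$, an interval $T=[\tau_-,\tau_+]$, and normal mixtures $\mu^\tau$ with shape $I$, continuous in $\tau\in T$, such that every efficient set $A$ for every $\mu^\tau$ is of one of two types.*

(I) *$A$ is tight, $|A|=n+1$, $\dim A=\min(n,2)$ and $\sigma(A)\ne0$. Every response to $A$ consists of one vector $u$, which is oblique for $A$. If $n\ge2$, then also $m_A(u)\ne0$.*

(II) *If $n=1$, then $A=\{0\}$. If $n\ge2$, then $A$ is tight, $|A|=2\lfloor n/2\rfloor+1$, $\dim A=\lfloor n/2\rfloor+1$ and $\sigma(A)\ne0$. Every response to $A$ has two elements if $n$ is odd, and none if $n$ is even.*

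*Only type* (II) *occurs at $\tau_-$, and only type* (I) *at $\tau_+$.*

PROOF. Let $n=1$. Consider $\mu=N(0,I)+\nu_r$, where $\nu_r$ is formed with $\theta=0$. Two principal points $C$ of $\mu$ have gain at least 1, as the set $\{0,r\beta u\}$ shows. Two points have gain at most $2/\pi<1$ for $N(0,I)$ [Flury (1990)]. By Lemma 4.1 and (4.2), $C/r$ must therefore approach the family of sets $\{0,\beta u\}$ as $r\to\infty$. By self-consistency, $C=\{y,-\varepsilon y\}$ with $\varepsilon>0$, and $\varepsilon\to0$. Thus $C$ is tight and $\sigma(C)=(1-\varepsilon)y/2\ne0$.

Now define responses using $\theta=\kappa r$. For large $r$, Lemma 5.1(c) shows that each response to $C$ is a single vector $v$ close to $v_0=-y/\|y\|$. For any unit vector $v$,
$$m_C(v)=\{(1+\varepsilon)\alpha(v)-\varepsilon\}\,y,\qquad\alpha(v)=\Pr[Z'y>0\mid Z'v=t].$$
As $v\to v_0$, we have $\alpha(v)\to0$ and $\alpha(-v)\to1$. By Lemma 5.1(a), $J_C$ initially decreases along any great circle leaving $v_0$. Hence a response $v$ is not a multiple of $y$. For large $r$, the vector $m_C(-v)$ is a nonzero multiple of $y$, so $v$ is oblique.

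Thus $C$ is of type (I). The set $\{0\}$ is of type (II), since $J_{\{0\}}=0$. Fix a large $r$, put $\mu^\tau=\tau\mu$, and take $T$ from Lemma 2.2.

To pass from $n$ to $n+1$, form $\nu_s$ with the present $\theta$. Replace $\mu^\tau$ by $\mu^\tau+\nu_s$, and then replace $\theta$ by $\kappa s$. Let $\tau_s\to\tau$, and let $C_s$ be efficient for $\mu^{\tau_s}+\nu_s$, with $A$ and $H$ as in Lemma 4.2. Since $T$ is compact, it suffices to show that $C_s$ eventually has the same type as $A$. Constant sequences $\tau_s=\tau_\pm$ then also give the assertion about the endpoints.

As $C_s/s\to\beta H\cup\{0\}$, responses to $C_s$ have the required size by Lemma 5.1(c). The remaining properties are checked in three cases.

- If $A$ is of type (I), then $H=\{u\}$. The set $C_s$ is tight and two-dimensional, by Theorem 3.1 if $n=1$ and by Lemma 5.2(a) if $n\ge2$. Lemma 5.2(b) gives the properties of its responses, and $\sigma(C_s)/s\to\beta u/2\neq0$.
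- If $A$ is of type (II) and $n$ is odd, apply Lemmas 5.1(b) and 5.3.
- If $A$ is of type (II) and $n$ is even, then $H=\varnothing$. Here $C_s\to A$, $M\to M_A$ and $\sigma(C_s)\to\sigma(A)$. Tightness and dimension persist by (2.1) and lower semicontinuity of rank. □

PROOF OF THEOREM 5.1. First let $p\ge k$. Take $\mu^{\tau_+}$ from Lemma 5.4 with $n=k-1-2(q-2)\ge2$. Add $q-2$ remote components in succession. Each time, choose $\theta$ so large that all responses to efficient sets have two elements, and then choose $s$ sufficiently large. By Lemmas 4.2, 5.1(b) and 5.3, each step adds two points and one dimension to the efficient sets. In the end all efficient sets have $k$ points and dimension $q$, so they are the sets of $k$ principal points. Let $S$ be the scale variable of the normalized mixture.

For $SZ$, the gain of a set depends only on the inner products of its points, and not on $p$. Any $k$ points can be placed in $\mathbb R^k$ with the same inner products, and the maximizers can be placed in $\mathbb R^q$. Hence the same $S$ works for all $p\ge q$. □

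PROOF OF THEOREM 5.2. Let $p\ge k$, $n=k-1$ and $q=(k+1)/2$. Both types in Lemma 5.4 have $k$ points. So, for every $\tau\in T$, all sets of $k$ principal points of $\mu^\tau$ are tight and have dimension 2 or $q$.

Let $T_d$ be the set of $\tau$ for which dimension $d$ occurs. By Lemmas 2.1 and 2.4, $T_2$ and $T_q$ are closed. They cover $T$, and $T_q$ contains $\tau_-$ but not $\tau_+$. Therefore $\tau^*=\max T_q$ belongs to both sets. Take the scale variable of $\mu^{\tau^*}$. Other values of $p$ are handled as before. □

We can now state the exact lower bound.

COROLLARY 5.1. *Let $\Psi$ be positive definite and $k\ge3$. Among elliptical distributions with covariance matrix $\Psi$, the smallest dimension of a set of $k$ principal points is 1 if $\lambda_1>\lambda_2$, and 2 if $\lambda_1=\lambda_2$.*

PROOF. By Theorems 3.1 and 4.1, it remains to attain dimension 2 when $\lambda_1=\lambda_2=1$. Take $S$ from Theorem 5.1 with $q=2$, rescaled so that $ES^2=1$, and put $X=S\Psi^{1/2}Z$. Adding $S(I-\Psi)^{1/2}Z^*$ to $X$, with $Z^*$ an independent copy of $Z$, gives the distribution of $SZ$. Since $f_C$ is convex, $Ef_C(X)\le Ef_C(SZ)$.

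Equality holds if $C$ lies in the plane of the first two eigenvectors, and that plane contains a set of principal points of $SZ$. The two maximal gains therefore agree. So every set of $k$ principal points of $X$ is one for $SZ$, and has dimension 2. □

**6. The stepwise search.** Suppose that $p\ge k$ and that the eigenvalues are distinct. Let $\ell_d$ be the infimum of the expected squared distance over self-consistent $k$-point sets whose span is that of the first $d$ principal axes, with $\ell_d=\infty$ if there is no such set. Tarpey, Li and Flury [(1995), Section 4] propose to examine $d=k-1,k-2,\dots$, and to halt at the first increase in loss.

THEOREM 6.1. *Let $k\ge7$ be odd, $p\ge k$ and $q=(k+1)/2$. There is a normal mixture with distinct eigenvalues for which all sets of $k$ principal points have dimension 2, and*
$$\ell_2<\ell_q<\ell_3<\infty .$$

The search thus halts before it reaches $d=2$, even if dimensions without self-consistent sets are skipped.

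PROOF. Use the family in the proof of Theorem 5.2. Let $\mu^{\tau,\Psi}$ have the weights and scales of $\mu^\tau$, but diagonal shape $\Psi$. Write $V(\tau)=V_{\mu^\tau}(k)$. Lemmas 2.1 and 2.4 have the following consequence.

(∗) If dimension $d$ does not occur among the sets of $k$ principal points of $\mu^{\tau_0}$, there is an $\eta>0$ such that, for all $(\tau,\Psi)$ near $(\tau_0,I)$, every self-consistent $k$-point set of dimension $d$ has gain at most $V(\tau_0)-\eta$.

Take $\eta$ from (∗) with $\tau_0=\tau^*$ and $d=3$. Let $\mathscr V$ be the span of $e_1,\dots,e_q$. The $k$-tuples of principal points of $\mu^{\tau^*}$ which span $\mathscr V$ form a nonempty compact set. Choose a compact neighborhood $\mathscr N$ of this set in $\mathscr V^k$, consisting of tuples of distinct points which span $\mathscr V$. On the boundary of $\mathscr N$ the gain is less than $V(\tau^*)$.

Hence, for $(\tau,\Psi)$ near $(\tau^*,I)$, the maximum over $\mathscr N$ is attained in the interior and exceeds $V(\tau^*)-\eta$. At the maximizer, the gradient vanishes in the directions of $\mathscr V$. It vanishes in the other directions by reflection symmetry. The maximizer is therefore self-consistent, and its gain exceeds the bound for dimension 3.

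Fix such a $\tau>\tau^*$. Only dimension 2 occurs for $\mu^\tau$, so (∗) applies at $\tau$ to every $d\ne2$. Choose $\Psi$ sufficiently close to $I$, with strictly decreasing diagonal. By continuity of the maximal gain, all sets of principal points have dimension 2. By the theorem of Tarpey, Li and Flury they span the first two axes. Thus $\ell_2<\ell_q<\ell_3$.

To see that $\ell_3<\infty$, maximize the gain over sets of the form
$$\{x_1e_1\pm ae_2,\ x_2e_1\pm be_3,\ x_3e_1,\dots,x_{k-2}e_1\}.$$
Take limits along a maximizing sequence, as in Lemma 2.1. Placing an escaped pair, or an escaped or duplicated single point, at a new location would strictly increase the gain. So would slightly separating a collapsed pair. The maximum is therefore attained at $k$ distinct points, which span the first three axes. By reflection symmetry in coordinates $2,\dots,p$, the gradient there is tangent to the family, and so it vanishes. □

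**7. Discussion and outlook.** Corollary 5.1 says that the theorem of Tarpey, Li and Flury cannot be supplemented by any lower bound on the dimension, in terms of $k$ and the covariance matrix, beyond Theorem 3.1. A better bound must involve the radial distribution.

One such bound is elementary. Let $X$ be spherical and $a=E|X_1|$. A set of dimension $q$ has gain at most $qEX_1^2$, while the $2^j$ points $(\pm a,\dots,\pm a,0,\dots,0)$ have gain $ja^2$. Hence $k$ principal points satisfy
$$q\ge\frac{(E|X_1|)^2}{EX_1^2}\,\min\{p,\lfloor\log_2k\rfloor\}.$$
For large $k$ and $p$, a planar example must therefore have a very dispersed radius, as ours do. Our scales are chosen by compactness, and we give no numerical values for them or for the differences in Theorem 6.1.

Several questions are not settled here. Theorem 5.1 does not cover dimensions between $(k+1)/2$ and $k-1$. We do not know whether the stopping rule is valid for the normal distribution itself. It would also be useful to determine the dimension for standard heavy-tailed families, such as the multivariate $t$ with slightly more than two degrees of freedom.
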